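\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setenumerate{label=(\roman*),itemsep=3pt,topsep=3pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Smat}{\mathbb S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\vo}{\mathbf o}
\newcommand{\vp}{\mathbf p}
\newcommand{\vw}{\mathbf w}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\cC}{\bar{\mathcal C}}
\newcommand{\Gset}{\mathcal G}
\newcommand{\Sset}{\mathcal S}
\newcommand{\Ncone}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{The Number of Semidefinite Blocks in the Quadratic\\
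Convexification of a Truncated Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a rectangle truncated by a decreasing analytic arc of positive
curvature. We ask how many \(3\times3\) semidefinite blocks an exact
formulation of its lifted convex hull needs when cones of dimension at most
three, such as second-order, exponential and power cones, are free. For the
square \([\frac12,2]^2\) truncated by \(x_1x_2=1\), Zhang, Ouyang and Yang
showed that one block suffices. We prove that one block is possible only for
conics. In general, the count is governed by the number \(\mu\) of squarings
needed to describe the curve by a nonsingular system of quadratic equations. At
least \((\mu-3)/21\) blocks are necessary. On a curve of degree at least three,
\(O(\mu)\) blocks suffice for every such arc that avoids a certain finite set.
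For the arc \(x_1^ax_2^b=1\), \(\frac12\le x_1\le2\), with coprime positive
integers \(a,b\), the optimal count is \(\Theta(\log(a+b))\). For each
\(d\ge3\), there are arcs of degree \(d\) arbitrarily close to the hyperbola for
which it is \(\Theta(d)\). A transcendental arc admits no such formulation,
whatever the orders of the blocks.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let \(I=[t_-,t_+]\) with \(t_-<t_+\). We call a function \(\varphi\)
\emph{admissible} if it is real analytic near \(I\) and satisfies
\(\varphi'<0<\varphi''\) on \(I\). This paper concerns the compact nonconvex sets
\begin{equation}\label{eq:G}
  \Gset_\varphi:=\{(x_1,x_2)\mid x_1\in I,\ \varphi(t_+)\le x_2\le\varphi(x_1)\}.
\end{equation}
The boundary of \(\Gset_\varphi\) consists of two segments \(AB\), \(AC\) and the
arc \(\Gamma:=\gamma(I)\), where
\[
  \gamma(t):=(t,\varphi(t)),\qquad
  A=(t_-,\varphi(t_+)),\qquad B=\gamma(t_-),\qquad C=\gamma(t_+).
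\]
After rescaling the axes, \(\Gset_\varphi\) is a square with one corner cut off
along \(\Gamma\). The choice \(\varphi(t)=1/t\), \(I=[\frac12,2]\) gives the set
\(\Gset\) of Zhang, Ouyang and Yang \cite{ZOY}.

For a compact set \(\Sset\subseteq\R^2\), the lifted convex hull is
\[
  \cC(\Sset):=\conv\{Y(\vx)\mid\vx\in\Sset\},\qquad
  Y(\vx):=\begin{pmatrix}1\\ \vx\end{pmatrix}
          \begin{pmatrix}1\\ \vx\end{pmatrix}^{\!\top}.
\]
A quadratic \(q\) is regarded as the symmetric matrix with
\(q(\vx)=q\bullet Y(\vx)\), so minimizing \(q\) over \(\Sset\) is a linear
problem over \(\cC(\Sset)\). We write \(\Ncone(\Sset)\) for the cone of
quadratics nonnegative on \(\Sset\). Then
\begin{equation}\label{eq:duality}
  \cC(\Sset)=\Ncone(\Sset)^*\cap\{Y\mid Y_{00}=1\}.
\end{equation}

Lifted convex hulls of triangles and rectangles have exact semidefinite
descriptions \cite{AB}, and the graph of a bounded product has a
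second-order-cone representable convex hull \cite{ABP}. The description of
\(\cC(\Gset)\) in \cite[Theorem~3.2]{ZOY} is particularly economical. Apart from
the Shor constraint \(Y\succeq0\), it contains only linear constraints and
\(2\times2\) blocks. The unbounded region studied in \cite{ZOY2} can be described
in the same way. We determine how far this economy extends to other truncating
curves.

Call a closed pointed convex cone \emph{small} if its dimension is at most
three. Examples are \(\R_+\), \(\Smat_+^2\), the exponential cone and the
three-dimensional power cones. Second-order cones of any dimension can be
modeled with small cones. A \emph{formulation} of a convex set \(K\) is a
representation
\begin{equation}\label{eq:formulation}
  K=\pi\bigl(\mathcal L\cap(\Smat_+^{n_1}\times\dots\times\Smat_+^{n_k}
        \times K_1\times\dots\times K_m)\bigr),
\end{equation}
where \(\pi\) is an affine map, \(\mathcal L\) is an affine subspace,
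\(n_j\ge3\), and the \(K_i\) are small. We reserve the word \emph{block} for the
factors \(\Smat_+^{n_j}\). Define
\[
  \kappa(\Sset):=\min\{k\mid \cC(\Sset)\text{ has a formulation with }
  n_1=\dots=n_k=3\},
\]
with \(\min\emptyset=\infty\). The number \(m\) is unrestricted. In this
notation, \cite{ZOY} gives \(\kappa(\Gset)\le1\).

Earlier work on lifts mostly measures one of two other quantities. The first is
the order of the largest block. Fawzi \cite{Fawzi} showed that \(\Smat_+^3\) has
no second-order-cone representation. Averkov \cite{Averkov} and Saunderson
\cite{Saunderson} extended this obstruction using Ramsey's theorem. In our
setting, arguments of this kind show that some block is needed, but they do not
count the blocks. In the other direction, Scheiderer \cite{SchCurves} proved that
matrices of order \(1+\lfloor n/2\rfloor\) suffice for the closed convex hull of
any semialgebraic curve in \(\R^n\). For monomial curves of degree \(d\), Averkov
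and Scheiderer \cite{AS} use \(O(d)\) such matrices. The second quantity is the
total size of a lift, which can be bounded below through algebraic degree
\cite{GPT,FS}, transcendence degree \cite{FRT} or combinatorial arguments
\cite{FP}. These bounds charge for every cone and fail when small cones are
free. Indeed, a closed convex semialgebraic set in the plane needs no block at
all, however large its degree \cite{SchPlane}.

Our first contribution is a lower bound on \(\kappa\) in terms of an arithmetic
invariant of the algebraic curve \(\Sigma\) containing the arc. Let
\(\mu(\Sigma)\) be the least number of squarings in a nonsingular system of
quadratic equations that describes a branch of \(\Sigma\), linear operations
being free. We prove that \(\kappa(\Sset)\ge(\mu(\Sigma)-3)/21\) for every
compact planar set \(\Sset\) with a concave boundary arc on \(\Sigma\). The proof
uses nonnegative quadratics that touch the arc twice. On a suitable infinite
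subset of the arc, the small cones contribute nothing to the certificates of
these quadratics. The complementarity conditions of the remaining blocks then
give a nonsingular system for \(\Sigma\).

Our second contribution is a matching construction. If \(\Sigma\) has degree at
least three and \(\Gamma\) avoids a certain finite subset of \(\Sigma\), then
\(\kappa(\Gset_\varphi)=O(\mu(\Sigma))\) with an absolute constant. The
construction uses finitely many second-order-cone constraints, whose number we
do not bound.

Together these results give sharp orders of growth for concrete families. The arc
\(x_1^ax_2^b=1\) over \([\frac12,2]\), with \(a,b\) coprime, requires
\(\Theta(\log(a+b))\) blocks, and a single block suffices only when \(a=b=1\).
Arbitrarily small perturbations of the hyperbola, of degree \(d\), can require
\(\Theta(d)\) blocks. In both families, the lower bound persists for the total
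dimension of the blocks if larger blocks are permitted.

Section~\ref{sec:count} states and proves the two bounds.
Section~\ref{sec:families} applies them to particular truncations, and
Section~\ref{sec:conclusion} gives concluding remarks.

\section{Counting the blocks of a formulation}\label{sec:count}

We begin by defining \(\mu\) and stating the main theorem. The lower bound and
the upper bound then occupy two subsections each. All constants implicit in
\(O(\cdot)\), \(\Omega(\cdot)\) and \(\Theta(\cdot)\) are absolute.

\subsection{Main theorem}

A \emph{system of cost \(N\)} is a finite list of equations in variables
\((t,\vw)\in\R\times\R^n\), each of the form
\[
  (\text{affine function of }t,\vw)
  +(\text{linear combination of }z_1^2,\dots,z_N^2)=0.
\]
Here \(z_1,\dots,z_N\) are affine functions of \((t,\vw)\), shared by all the
equations. A product of two affine functions costs two squares. A solution is
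\emph{regular} if the Jacobian with respect to \(\vw\) has full column rank
there. The system \emph{computes} functions \(g_1,\dots,g_l\) at \(t_0\) if it
has a real analytic solution \((t,\vw(t))\) for \(t\) near \(t_0\), regular at
\(t_0\), such that each \(g_i(t)\) is an affine function of \((t,\vw(t))\).

An analytic function is \emph{algebraic} if a nonzero polynomial vanishes on its
graph. By a \emph{curve} we mean the complex Zariski closure \(\Sigma\) of such a
graph, which is irreducible. Let \(\mu(\Sigma)\) be the least cost of a system
that computes, at some point, a function whose graph lies on \(\Sigma\). This is
an implicit version of the nonscalar complexity used in algebraic complexity
theory \cite{BCS}.

Finally, a compact set \(\Sset\subseteq\R^2\) has the \emph{concave arc}
\(\varphi\) if \(\Sset\) coincides with \(\{x_2\le\varphi(x_1)\}\) inside some
open rectangle that meets the graph of \(\varphi\), where \(\varphi\) is analytic
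and \(\varphi''>0\). Every \(\Gset_\varphi\) is such a set.

\begin{theorem}[Number of \(3\times3\) blocks]\label{thm:main}
\leavevmode
\begin{enumerate}
\item Let \(\Sset\subseteq\R^2\) be compact with concave arc \(\varphi\), and
suppose that \(\kappa(\Sset)<\infty\). Then \(\varphi\) is algebraic, and its
curve \(\Sigma\) satisfies
\[
  \kappa(\Sset)\ge\max\Bigl\{1,\frac{\mu(\Sigma)-3}{21}\Bigr\}.
\]
If \(\kappa(\Sset)=1\), then \(\Sigma\) is a conic.
\item Every curve \(\Sigma\) of degree at least three has a finite subset \(E\)
such that
\[
  \kappa(\Gset_\varphi)=\Theta(\mu(\Sigma))
\]
for every admissible \(\varphi\) with \(\Gamma\subseteq\Sigma\setminus E\). The
upper bound needs no small cones other than \(\R_+\) and \(\Smat_+^2\).
\end{enumerate}
\end{theorem}

We add three comments. First, the small cones in (i) need not be semialgebraic,
and nothing is assumed about \(\Sset\) away from the arc. Second, the constants
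in (ii) depend neither on the curve nor on the length of the arc. Third, the
role of \(E\) is to guarantee the following conditions, with
\(N=3\mu(\Sigma)\):
\begin{enumerate}[label=(H\arabic*),leftmargin=3.5em]
\item for every nonzero quadratic \(q\), the function \(q\circ\gamma\) has at
most five zeros in \(I\), counted with multiplicity;
\item at every point of \(I\), the function \(\varphi\) is computed by a system
of cost at most \(N\).
\end{enumerate}
Proposition~\ref{prop:upper} shows that these conditions imply
\(\kappa(\Gset_\varphi)=O(N)\). They can often be checked directly.

\subsection{Road map of the proof}

For the lower bound, we factor the nonnegative quadratics through a given
formulation and remove the small cones. We then discard redundant blocks until
the complementarity system becomes nonsingular. For the upper bound, we reduce
nonnegativity on \(\Gset_\varphi\) to nonnegativity on its boundary. Blocks are
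needed on \(\Gamma\) only where two contact points are close together. On each
short piece of \(\Gamma\), a system of cost \(N\) yields a certificate with
\(O(N)\) blocks, and pieces that are sufficiently far apart can share their
blocks.

Two lemmas serve both directions. The first is a variant of the boundary lemmas
in \cite[Lemmas~2.2 and~2.3]{ZOY}.

\begin{lemma}\label{lem:boundary}
Let \(\Sset\subseteq\R^2\) be compact and let \(q\in\Ncone(\partial\Sset)\). Then
\(q\in\Ncone(\Sset)\) in each of the following cases:
\begin{enumerate}
\item \(q(\vp)\le0\) for some \(\vp\notin\Sset\);
\item \(\Sset=\Gset_\varphi\), and \(q\) vanishes at \(B\) or at \(C\).
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that \(q(\vx)<0\) for some \(\vx\in\Sset\). In every direction, \(\vx\)
lies between two boundary points, so \(q\) is not concave in any direction. Hence
\(q\) is convex. The convex set \(\{q<0\}\) meets \(\Sset\) and misses
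\(\partial\Sset\), so it is contained in \(\Sset\).

In case (i), this set contains the half-open segment \([\vx,\vp)\), which leaves
\(\Sset\). In case (ii), say \(q(B)=0\). Convexity gives \(\nabla q(B)\ne0\), so
an open half-plane of directions at \(B\) points into \(\{q<0\}\). This is
impossible because \(\Gset_\varphi\) lies in a quadrant with apex \(B\). The same
applies at \(C\).
\end{proof}

The second is the factorization theorem of Gouveia, Parrilo and Thomas
\cite{GPT}, in the form we need.

\begin{lemma}\label{lem:factor}
Let a compact convex set \(K\) have the formulation \eqref{eq:formulation}. There
are faces \(F_i\) of \(K_i\) and maps \(X_j\colon K\to\Smat_+^{n_j}\),
\(\vy_i\colon K\to F_i\) with the following property. Every affine function \(q\)
with \(\min_Kq=0\) can be written on \(K\) as
\[
  q=\sum_{j}Z_j(q)\bullet X_j+\sum_i\langle\va_i(q),\vy_i\rangle,
  \qquad Z_j(q)\succeq0,\quad \va_i(q)\in F_i^*.
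\]
If \(K_i=\Smat_+^2\), we may take \(\va_i(q)\in\Smat_+^2\).
\end{lemma}

\begin{proof}
Replace the product cone by its smallest face containing its intersection with
\(\mathcal L\). This face is a product of faces, and \(\mathcal L\) meets its
relative interior. Define \(X_j\) and \(\vy_i\) by choosing a feasible preimage of
each point of \(K\). Strong duality for the minimization of \(q\) gives the
identity. Finally, a linear function nonnegative on a face of \(\Smat_+^n\) is
represented on that face by a positive semidefinite matrix.
\end{proof}

We also fix notation for interpolation. For \(u,v\in\R\), put
\(\omega(t):=(t-u)(t-v)\). The \emph{interpolant} of an analytic function \(g\)
is the affine function agreeing with \(g\) at \(u\) and \(v\), or the tangent if
\(u=v\). The remainder is
\[
  \Delta g(t):=g(t)-(\text{interpolant of }g)(t)=\omega(t)\,g[u,v,t].
\]
Square brackets denote divided differences, which are continuous in their nodes.
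Let \(\ell_{uv}(\vx)\) be \(x_2\) minus the interpolant of \(\varphi\) at
\(x_1\), and let \(\ell_u:=\ell_{uu}\). For \(u\ne v\), strict convexity of
\(\varphi\) gives a constant \(c>0\) with
\begin{equation}\label{eq:chord}
  \ell_u\ell_v=-c\,\omega(x_1)\qquad\text{on the line }\ell_{uv}=0.
\end{equation}

\subsection{The lower bound: removing the small cones}

In this subsection and the next, \(\Sset\) is compact with concave arc
\(\varphi\). Fix a compact interval \(J\) of positive length such that
\(\gamma(J)\) lies in the open rectangle from the definition. For distinct
\(u,v\in J\), define
\[
  \Ncone_{uv}:=\{q\in\Ncone(\Sset)\mid q(\gamma(u))=q(\gamma(v))=0\}.
\]
This cone contains \(\ell_{uv}^2\). It also contains a quadratic whose gradient
detects the arc.

\begin{lemma}\label{lem:bitangent}
There is \(f_{uv}\in\Ncone_{uv}\) with \(\partial_2f_{uv}(\gamma(u))<0\).
\end{lemma}

\begin{proof}
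We claim that \(\ell_u\ell_v\le\theta\ell_{uv}^2\) on \(\partial\Sset\) for some
\(\theta>0\). By compactness, it suffices to check this near each boundary point
on the line \(\ell_{uv}=0\). Near \(\gamma(u)\), the function
\(\ell_u\circ\gamma\) has a double zero and \(\ell_{uv}\circ\gamma\) has a simple
zero, so the claim holds. The same is true near \(\gamma(v)\). The open chord
between these points lies outside \(\Sset\). At all other boundary points on the
line, \eqref{eq:chord} therefore gives \(\ell_u\ell_v<0\).

Put \(f_{uv}:=\theta\ell_{uv}^2-\ell_u\ell_v\). It is negative at the midpoint of
the chord, so Lemma~\ref{lem:boundary}(i) gives \(f_{uv}\in\Ncone(\Sset)\).
Moreover, \(\partial_2f_{uv}(\gamma(u))=-\ell_v(\gamma(u))<0\).
\end{proof}

A \emph{certificate} of orders \(n_1,\dots,n_k\) consists of an infinite set
\(T\subseteq J\) and matrices \(X_j(t),Z_j(q)\in\Smat_+^{n_j}\) such that
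\begin{equation}\label{eq:certificate}
  q(\gamma(t))=\sum_{j=1}^kZ_j(q)\bullet X_j(t)
  \qquad\text{for all }t\in T\text{ and }
  q\in\Ncone_T:=\bigcup_{u\ne v\in T}\Ncone_{uv}.
\end{equation}
It remains a certificate when \(T\) is replaced by an infinite subset. Taking
\(q=\ell_{uv}^2\) shows that \(k\ge1\). With each certificate we associate the
subspace
\[
  \Lambda:=\spn\{(Y(\gamma(t)),X_1(t),\dots,X_k(t))\mid t\in T\}.
\]
Identity \eqref{eq:certificate} says that
\((-q,Z_1(q),\dots,Z_k(q))\in\Lambda^\perp\) for all \(q\in\Ncone_T\).

The next proof adapts the coloring argument of \cite{Averkov,Saunderson}. We use
the infinite Ramsey theorem: if the \(r\)-element subsets of an infinite set are
finitely colored, then some infinite subset has all its \(r\)-element subsets of
one color.

\begin{lemma}\label{lem:remove}
If \(\cC(\Sset)\) has a formulation with blocks of orders \(n_1,\dots,n_k\), then
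there is a certificate of the same orders.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:factor}, and write \(X_j(t)\), \(\vy_i(t)\) for the values
at \(Y(\gamma(t))\). For a finite set \(U\subseteq J\), let \(F_i(U)\) be the
smallest face of \(F_i\) containing \(\vy_i(U)\). Ramsey's theorem gives an
infinite \(T\) such that, for every \(i\), the dimension of \(F_i(U)\) is constant
over pairs \(U\subseteq T\) and constant over triples \(U\subseteq T\).

Fix \(i\). Four points of \(T\) give a nontrivial relation
\(\sum_{r=1}^4c_r\vy_i(t_r)=0\), because \(\dim F_i\le3\). After a change of
sign, at most two coefficients are positive and some \(c_s\) is negative. Choose a
pair \(U\) among these points that omits \(t_s\) and includes all \(t_r\) with
\(c_r>0\). The relation shows that \(\vy_i(t_s)\in F_i(U)\). Hence the dimensions
for pairs and for triples agree, and \(\vy_i(t)\in F_i(\{u,v\})\) for all
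\(t\in T\) and all distinct \(u,v\in T\).

If \(q\in\Ncone_{uv}\), then \(\va_i(q)\) vanishes at \(\vy_i(u)\) and
\(\vy_i(v)\), and hence on \(F_i(\{u,v\})\). Thus all terms coming from small
cones vanish on \(T\).
\end{proof}

This already restricts formulations with blocks of any order. The last assertion
below follows the counting method used for generic polygons in \cite{FRT}.

\begin{proposition}\label{prop:any-order}
Suppose that \(\cC(\Sset)\) has a formulation whose blocks have total dimension
\(\sigma:=\sum_jn_j(n_j+1)/2\). Then \(\varphi\) is algebraic, and its curve has
degree \(2^{O(\sigma)}\). The ratios of the coefficients of the irreducible
equation of the curve generate a field of transcendence degree at most
\((\sigma+6)^2/4\) over \(\mathbb Q\).
\end{proposition}

\begin{proof}
Take the certificate from Lemma~\ref{lem:remove} and put
\[
  \Sset':=\{\vx\in\R^2\mid (Y(\vx),X_1,\dots,X_k)\in\Lambda
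  \text{ for some }X_j\succeq0\}.
\]
For distinct \(u,v\in T\), this set contains \(\gamma(u)\), and \(f_{uv}\ge0\) on
it. Since \(f_{uv}\) vanishes at \(\gamma(u)\) with nonzero gradient,
\(\gamma(u)\) is a boundary point of \(\Sset'\).

Write each \(X_j\) through a triangular Cholesky factor. Then \(\Sset'\) is
defined by quadratic equations with \(\sigma\) existentially quantified
variables. If the equations of \(\Lambda\subseteq\R^{\sigma+6}\) are in reduced
echelon form, all coefficients lie in a field \(\mathbb F\) generated by at most
\((\sigma+6)^2/4\) numbers. By effective quantifier elimination
\cite[Theorem~14.16]{BPR}, \(\Sset'\) is a Boolean combination of sign conditions
on finitely many nonzero polynomials over \(\mathbb F\) of degree
\(2^{O(\sigma)}\).

One of these polynomials vanishes at infinitely many points of \(\gamma(T)\), and
hence on the whole analytic arc. The equation of the curve is one of its factors.
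After scaling, the coefficients of this factor are algebraic over \(\mathbb F\).
\end{proof}

\subsection{The lower bound: from a certificate to a quadratic system}

We now restrict attention to certificates with all \(n_j=3\), and choose one with
\(k\) minimal.

\begin{lemma}\label{lem:minimal}
After \(T\) is replaced by an infinite subset, the following statements hold.
\begin{enumerate}
\item For every \(j\), we have \(X_j(t)=\vb_j(t)\vb_j(t)^\top\), and the vectors
\(\vb_j(t)\) at any three distinct points of \(T\) are linearly independent.
\item For every \(j\) and all distinct \(u,v\in T\), some \(q\in\Ncone_{uv}\) has
\(Z_j(q)\ne0\).
\item If \(u\in T\) and \((0,c_1X_1(u),\dots,c_kX_k(u))\in\Lambda\), then
\(c_1=\dots=c_k=0\).
\end{enumerate}
\end{lemma}

\begin{proof}
Fix \(j\). By Ramsey's theorem, we may assume for \(r=1,2,3\) that the sum of
\(X_j\) over any \(r\) distinct points of \(T\) has a constant rank \(d_r\). If
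\(d_2=d_3\), then the range of every \(X_j(t)\) lies in that of
\(X_j(u)+X_j(v)\). For \(q\in\Ncone_{uv}\), the matrix \(Z_j(q)\) annihilates this
range. Block \(j\) could then be deleted, contrary to minimality. Each of the
conditions \(d_1=0\) and \(d_1=d_2\) implies \(d_2=d_3\). Therefore
\((d_1,d_2,d_3)=(1,2,3)\), which proves (i).

For (ii), color the pairs according to whether the assertion holds. If it failed
for all pairs of an infinite subset, block \(j\) could again be deleted.

Suppose that (iii) fails for infinitely many \(u\). For each of them, scale the
coefficients so that \(\min_jc_j=-1\), and replace \(X_j(u)\) by
\((1+c_j)X_j(u)\). These matrices are positive semidefinite and the new tuple
lies in \(\Lambda\), so \eqref{eq:certificate} still holds. One block now vanishes
at infinitely many points, contrary to minimality. Hence it suffices to discard
finitely many points, which can only shrink \(\Lambda\).
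\end{proof}

Statements (i) and (ii) provide strict complementarity, and (iii) provides
uniqueness. The following calculation resembles the nonsingularity argument for
the optimality system of a semidefinite program \cite{AHO}.

\begin{proposition}\label{prop:lower}
If there is a certificate with \(k\) blocks of order three, then the curve
\(\Sigma\) of \(\varphi\) satisfies \(\mu(\Sigma)\le21k+3\). If \(k=1\), then
\(\Sigma\) is a conic.
\end{proposition}

\begin{proof}
The proof of Proposition~\ref{prop:any-order} shows that \(\varphi\) is
algebraic. We may assume that \(k\) is minimal and that Lemma~\ref{lem:minimal}
applies. Consider the following system in \(\vx\in\R^2\), \(\vb_j\in\R^3\) and
\(Q,Z_j\in\Smat^3\), with \(x_1\) in the role of \(t\):
\begin{equation}\label{eq:kkt}
\begin{gathered}
  (Y(\vx),\vb_1\vb_1^\top,\dots,\vb_k\vb_k^\top)\in\Lambda,\\
  (-Q,Z_1,\dots,Z_k)\in\Lambda^\perp,\qquad Z_j\vb_j=0\quad(j=1,\dots,k).
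\end{gathered}
\end{equation}
The matrix \(Y(\vx)\) costs three squares, and each \(\vb_j\vb_j^\top\) costs six.
Each \(Z_j\vb_j\) costs fifteen more, namely the six squares of entries of
\(Z_j\) and the nine squares \(((Z_j)_{rs}+(\vb_j)_s)^2\). The total is
\(21k+3\).

Call a solution \emph{rigid} if every solution of the linearized system with
\(\dot x_1=0\) has \(\dot x_2=0\) and all \(\dot\vb_j=0\). We construct a rigid
solution with \(\vx=\gamma(u)\) and \(\vb_j=\vb_j(u)\) for each \(u\in T\).
Choose two further points \(v,v'\in T\). Let \((Q,Z_1,\dots,Z_k)\) be the sum of
the tuples \((q,Z_1(q),\dots,Z_k(q))\), where \(q\) runs over \(f_{uv}\) and the
\(2k\) quadratics given by Lemma~\ref{lem:minimal}(ii) for \(\{u,v\}\) and
\(\{u,v'\}\). This solves \eqref{eq:kkt}. For \(q\in\Ncone_{uv}\), a nonzero
\(Z_j(q)\) has kernel \(\spn\{\vb_j(u),\vb_j(v)\}\), and similarly for \(v'\).
Also, every summand satisfies \(\partial_2q(\gamma(u))\le0\), since the downward
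direction is feasible. Consequently,
\begin{equation}\label{eq:strict}
  Z_j\succeq0,\qquad \ker Z_j=\R\vb_j,\qquad \partial_2Q(\gamma(u))<0.
\end{equation}

Take a solution of the linearized system with \(\dot x_1=0\). Then
\[
  \bigl(\dot x_2\,\partial_2Y(\vx),\
  (\dot\vb_j\vb_j^\top+\vb_j\dot\vb_j^\top)_j\bigr)\in\Lambda.
\]
Pairing this vector with \((-Q,(Z_j)_j)\) gives
\(\dot x_2\,\partial_2Q(\vx)=2\sum_j\dot\vb_j^\top Z_j\vb_j=0\), so
\(\dot x_2=0\). Next pair it with \((-\dot Q,(\dot Z_j)_j)\in\Lambda^\perp\).
Since \(\dot Z_j\vb_j+Z_j\dot\vb_j=0\), we obtain
\[
  0=\sum_j\dot\vb_j^\top\dot Z_j\vb_j=-\sum_j\dot\vb_j^\top Z_j\dot\vb_j.
\]
By \eqref{eq:strict}, each \(\dot\vb_j\) is a multiple of \(\vb_j\). By
Lemma~\ref{lem:minimal}(iii), all these multiples vanish. Thus the solution is
rigid.

The rigid solutions with \(\vx\in\gamma(J)\) form a semialgebraic set whose
projection to \(x_1\) is infinite. Semialgebraic sections exist and are piecewise
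analytic, so there is an analytic family of rigid solutions with
\(\vx=\gamma(t)\) over an open interval. With the \(\vb_j\) fixed at their values
in this family, the second line of \eqref{eq:kkt} defines a linear space \(U(t)\)
of tuples \((Q,Z_1,\dots,Z_k)\). Choose \(t_0\) near which \(\dim U(t)\) is
constant.

Add to \eqref{eq:kkt} the affine equations that fix the orthogonal projection of
\((Q,Z_1,\dots,Z_k)\) onto \(U(t_0)\) at its value for \(t=t_0\). For \(t\) near
\(t_0\), they select a unique element of \(U(t)\), which depends analytically on
\(t\). At \(t_0\), rigidity and the new equations force every solution of the
linearized system with \(\dot x_1=0\) to vanish. The enlarged system therefore
computes \(\varphi\) at \(t_0\), at cost \(21k+3\).

Finally, let \(k=1\). For \(q\in\Ncone_{uv}\), the matrices \(Z_1(q)\) annihilate
the same two independent vectors, so they are multiples of one matrix. Hence
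\(f_{uv}\) and \(\ell_{uv}^2\) are linearly dependent on \(\gamma(T)\). They are
independent as quadratics, so a nonzero quadratic vanishes on the arc.
\end{proof}

\subsection{The upper bound: reduction to the boundary}

In this subsection and the next, \(\varphi\) is admissible and satisfies (H1) and
(H2). The latter implies that \(\varphi\) is semialgebraic. Let \(\Ncone_B\) and
\(\Ncone_C\) consist of the members of \(\Ncone(\partial\Gset_\varphi)\) that
vanish at \(B\) and at \(C\), respectively. For the hyperbola, \cite{ZOY} proves
that \(\Ncone(\Gset)=\Smat_+^3+\Ncone_B+\Ncone_C\). In general we use one more
summand. The first part of the proof follows the contact analysis of \cite{ZOY}.

\begin{lemma}\label{lem:decomposition}
There is a polyhedral cone \(\mathcal D\) such that
\[
  \Ncone(\Gset_\varphi)
  =\Smat_+^3+\Ncone_B+\Ncone_C+\bigl(\mathcal D\cap\Ncone(\partial\Gset_\varphi)\bigr).
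\]
\end{lemma}

\begin{proof}
The first three summands lie in \(\Ncone(\Gset_\varphi)\), by
Lemma~\ref{lem:boundary}(ii). This cone is closed and pointed, so it is generated
by its extreme rays. Let \(q\) span an extreme ray, with \(q\notin\Smat_+^3\) and
\(q(B),q(C)>0\). We will place all such \(q\), up to scaling, in a compact family
and then construct \(\mathcal D\).

\emph{Step 1: the contacts of \(q\).}
The quadratic \(q\) is negative at some point outside \(\Gset_\varphi\). If a
nonzero affine function \(\ell\) satisfied \(\ell^2\le q\) on
\(\partial\Gset_\varphi\), then Lemma~\ref{lem:boundary}(i) would give
\(q-\ell^2\in\Ncone(\Gset_\varphi)\), contradicting extremality. So no such
\(\ell\) exists.

Since \(q(B),q(C)>0\), each of \(AB\) and \(AC\) contains at most one zero of
\(q\), of multiplicity at most two. Suppose that there are two distinct zeros on
\(AB\cup AC\). Then neither is \(A\). Choose \(\ell\) vanishing at both, with
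\(\ell(A)^2=q(A)\). The difference \(q-\ell^2\) vanishes on both sides, so
\[
  q=\ell^2+c\,(x_1-t_-)(x_2-\varphi(t_+)).
\]
The line \(\ell=0\) meets the interior of \(\Gset_\varphi\), so \(c\ge0\). This
gives \(\ell^2\le q\) on \(\Gset_\varphi\), which was excluded. Hence \(q\) has at
most one zero on \(AB\cup AC\).

The zeros of \(q\circ\gamma\) are interior to \(I\) and have even multiplicity. By
(H1), their total multiplicity is \(0\), \(2\) or \(4\). Suppose that it is at
most two, or that there is no zero on \(AB\cup AC\). Then one line passes through
all boundary zeros, and we take it tangent to \(\Gamma\) in the case of a fourfold
zero. Comparing multiplicities, a small multiple \(\ell\) of its equation
satisfies \(\ell^2\le q\) on the boundary, which was excluded. Therefore
\(q\circ\gamma\) is divisible by \(\omega^2\) for some interior points \(u,v\) of
\(I\), and \(q\) has a zero \(\vp\in(AB\cup AC)\setminus\{B,C\}\).

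The segment from \(\vp\) to \(\gamma(u)\) initially stays in \(\Gset_\varphi\), and
\(q\) vanishes at both of its ends. Hence the quadratic part of \(q\) is not
positive definite.

\emph{Step 2: a compact family.}
For \(u,v\in I\), let \(\psi\) be the interpolant of \(1/\varphi[u,v,\cdot\,]\),
and define
\[
  q_{u,v,\theta}(\vx):=\theta\,\ell_{uv}(\vx)^2-\psi(x_1)\ell_{uv}(\vx)+\omega(x_1).
\]
On \(\Gamma\), both \(\ell_{uv}^2\) and \(q_{u,v,0}\) are divisible by
\(\omega^2\). By (H1), they span the space of quadratics with this property. Just
to the right of \(x_1=\max\{u,v\}\), the line \(\ell_{uv}=0\) from Step~1 lies in
\(\Gset_\varphi\). So the coefficient of \(q_{u,v,0}\) in \(q\) is nonnegative. It
is nonzero because \(q\notin\Smat_+^3\). After scaling, \(q=q_{u,v,\theta}\).

Since the quadratic part is not positive definite, \(\theta\le(\psi')^2/4\). Also,
\(\ell_{uv}(A)<0\) for all \(u,v\in I\), so \(q(A)\ge0\) bounds \(\theta\) from
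below. Both bounds are continuous on \(I^2\). Thus, for a fixed \(\theta_0\), our
\(q\) belongs to the compact set
\[
  \mathcal F:=\{q_{u,v,\theta}\mid u,v\in I,\ |\theta|\le\theta_0\}
  \cap\Ncone(\Gset_\varphi).
\]

No \(f=q_{u,v,\theta}\in\mathcal F\) has a zero \(\vx\) with \(\nabla f(\vx)=0\).
Indeed, the gradients at \(\gamma(u)\) and \(\gamma(v)\) are normal to \(\Gamma\)
and nonzero, their second entries being \(-\psi(u)\) and \(-\psi(v)\). If such an
\(\vx\) existed, then \(f\) would vanish on the lines joining \(\vx\) to these two
points, and these would be the tangent lines. For \(u=v\), this contradicts
\(f=\omega\) on \(\ell_{uv}=0\). For \(u\ne v\), equation \eqref{eq:chord} would
make \(f\) a negative multiple of \(\ell_u\ell_v\), which takes negative values on
\(\Gamma\).

\emph{Step 3: the cone \(\mathcal D\).}
Choose \(\vo=A+(\eps,\eps)\), with \(\eps>0\) so small that \(\ell_t(\vo)<0\) for
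all \(t\in I\). At any boundary point \(\vx\), all directions close to
\(\vo-\vx\) are feasible. A zero of \(f\in\mathcal F\) in \(\Gset_\varphi\) is a
minimizer with nonzero gradient. It therefore lies on the boundary and satisfies
\(\langle\nabla f(\vx),\vo-\vx\rangle>0\). By compactness, there is \(c>0\) such
that
\begin{equation}\label{eq:flow}
  \langle\nabla f(\vx),\vo-\vx\rangle+cf(\vx)>0\qquad\forall\,\vx\in\Gset_\varphi
\end{equation}
for all \(f\in\mathcal F\). The quadratics satisfying \eqref{eq:flow} form an open
convex set, which contains a polytope containing \(\mathcal F\). Let
\(\mathcal D\) be the cone over this polytope.

It remains to show that every \(f\in\mathcal D\cap\Ncone(\partial\Gset_\varphi)\)
is nonnegative on \(\Gset_\varphi\). Given
\(\vx\in\Gset_\varphi\setminus\{\vo\}\), move from \(\vx\) away from \(\vo\) until
the first boundary point \(\vx'\). By \eqref{eq:flow}, the function
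\(s\mapsto e^{cs}f(\vo+e^{-s}(\vx'-\vo))\) is nondecreasing while its argument
travels from \(\vx'\) to \(\vx\). Hence \(f(\vx)\ge0\), and \(f(\vo)\ge0\) follows
by continuity.
\end{proof}

\subsection{The upper bound: nonnegativity on the arc}

A family of functions on an interval has a \emph{\(k\)-factorization} if there are
\(k\) maps \(X_j\) from the interval to \(\Smat_+^3\), and finitely many further
maps \(X_j\) to \(\Smat_+^2\), such that every member equals
\(\sum_jZ_j\bullet X_j(\cdot)\) for some \(Z_j\succeq0\). The maps need not be
continuous. We seek an \(O(N)\)-factorization of the nonnegative members of the
six-dimensional space
\[
  V:=\{q\circ\gamma\mid q\text{ quadratic}\}.
\]

An extreme nonnegative \(f\in V\) has exactly five zeros in \(I\), with
multiplicity. Otherwise, some \(g\in V\) independent of \(f\) would vanish to at
least the same orders, and \(f\pm\eps g\) would be nonnegative for small \(\eps\).
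Interior multiplicities are even, so the zeros are \(u,u,v,v,t_*\) with
\(u,v\in I\) and \(t_*\in\{t_-,t_+\}\). Fix \(t_*\) and put
\[
  W:=\{f/(t-t_*)\mid f\in V,\ f(t_*)=0\}.
\]
This space has dimension five, and its nonzero members have at most four zeros in
\(I\). So for each \((u,v)\in I^2\), it has a unique member of the form
\[
  h_{uv}(t)=\omega(t)^2s(u,v,t),\qquad s(u,v,t_-)=1,
\]
with \(s\) analytic in \(t\). These conditions prescribe five divided differences
and form a nonsingular linear system that is continuous in \((u,v)\). Hence
\(h_{uv}\) and \(s\) are continuous. Since \(s\) has no zero, it is positive on
\(I^3\). The extreme functions above are positive multiples of
\(|t-t_*|h_{uv}\), so it suffices to factor the family \(\{h_{uv}\}\).

We first put (H2) in a convenient form. Squares of vectors and the product
\(\circ\) of vectors are taken entrywise.

\begin{lemma}\label{lem:normal}
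Near every \(t_0\in I\), there is a vector \(z=(z_1,\dots,z_n)\) of analytic
semialgebraic functions, with \(n=O(N)\) and \(z(t_0)=0\), such that
\(W\subseteq\spn\{1,z_1,\dots,z_n\}\) and
\begin{equation}\label{eq:normal}
  z=(t-t_0)\lambda+Mz^2
\end{equation}
for a constant vector \(\lambda\) and a constant matrix \(M\).
\end{lemma}

\begin{proof}
Suppose that a system of cost \(N'\) computes \(g_1,\dots,g_l\) at \(t_0\).
Translate \(\vw\) and the \(z_j\) so that they vanish at \(t_0\). This changes only
the affine parts of the equations, and the linear part in \(\vw\) becomes the
Jacobian. A left inverse of it expresses \(\vw(t)\) linearly in \(t-t_0\) and the
\(z_j^2\). The same then holds for the \(z_j\) and for the \(g_i-g_i(t_0)\).
Appending the latter functions to \(z\) gives \eqref{eq:normal} with \(n=N'+l\).
The solution of \eqref{eq:normal} near zero is unique, and hence semialgebraic.

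It remains to compute a basis of \(W\) at cost \(O(N)\). A basis
\(f_1,\dots,f_5\) of \(\{f\in V\mid f(t_*)=0\}\) is computed at cost \(N+3\). If
\(t_0\ne t_*\), add the equations \((t-t_*)\zeta_i=f_i\). If \(t_0=t_*\), take the
form \eqref{eq:normal} for \(f_1,\dots,f_5\) and add
\(\zeta=\lambda+M(z\circ\zeta)\). This is solved by \(\zeta=z/(t-t_*)\). At
\(z=0\), the Jacobian in \((z,\zeta)\) is block triangular with identity blocks on
the diagonal, so the solution is regular.
\end{proof}

The next lemma converts each squaring into a bounded number of blocks. Its last
step is related to Scheiderer's decomposition of positive tensors
\cite[Proposition~3.5]{SchPlane}.

\begin{lemma}[Local certificate]\label{lem:local}
There is \(r=O(N)\) with the following property. Every \(t_0\in I\) has a
neighborhood \(J\) in \(I\) and analytic semialgebraic functions \(p_j,g_j\),
\(1\le j\le r\), with \(\frac12\le p_j\le2\) and \(2\le g_j''\le4\) on \(J\), such
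that for all \(u,v\in J\),
\begin{equation}\label{eq:local}
  h_{uv}=\sum_{j=1}^rc_j(u,v)\,p_j\,(\Delta g_j)^2\quad\text{on }J,
  \qquad c_j(u,v)\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Translate so that \(t_0=0\), and take \(z\) from Lemma~\ref{lem:normal}.
Throughout, \(u,v,t\) are close to zero, and all coefficients depend continuously
on \((u,v)\).

\emph{Step 1: a quadratic expression for \(h_{uv}\).}
Let \(L(t)\) be the interpolant of \(z\), let \(L'\) be its slope, and put
\(y:=\Delta z=z-L\). Then
\begin{equation}\label{eq:square}
  \Delta(z^2)=y^2+2L\circ y+\omega\,(L')^2.
\end{equation}
By \eqref{eq:normal}, \(y=M\Delta(z^2)\), and therefore
\[
  (\Id-2M\diag L(t))\,y=My^2+\omega M(L')^2.
\]
Let \(P(t)\) be the interpolant of \((\Id-2M\diag L(t))^{-1}\). The product
\(P(t)(\Id-2M\diag L(t))\) is quadratic in \(t\) and has interpolant \(\Id\). So it
equals \(\Id+\omega P_0\), with \(P_0\) independent of \(t\). Consequently,
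\[
  y=PMy^2-\omega P_0y+\omega PM(L')^2.
\]
Since \(h_{uv}\in W\) is divisible by \(\omega\), we have
\(h_{uv}=\Delta h_{uv}=c^\top y\) for a vector \(c=c(u,v)\). The functions
\(h_{uv}\), \(y_j^2\) and \(\omega y_j\) are divisible by \(\omega^2\). Hence the
affine function \(c^\top PM(L')^2\) is divisible by \(\omega\), and so it is zero.
Thus
\[
  h_{uv}=c^\top PMy^2-\omega\,c^\top P_0y.
\]

Put \(\nu:=M\lambda^2\), so that \(z-\lambda t-\nu t^2\) vanishes to order three
at zero. Define
\[
  e:=\Delta(z-\nu t^2)=y-\omega\nu,\qquad
  d:=\Delta(z^2-\lambda^2t^2).
\]
Then \(e=Md\). Substituting \(y=e+\omega\nu\) gives
\begin{equation}\label{eq:indefinite}
  h_{uv}=\alpha\,\omega^2+\sum_{j=1}^n(\alpha_je_j^2+\beta_j\omega e_j),
\end{equation}
where \(\alpha,\alpha_j,\beta_j\) are affine in \(t\). For \(u=v=0\), we have
\(\omega=t^2\), and each \(e_j\) vanishes to order three. Hence \(\alpha\) takes
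the value \(s(0,0,0)>0\) at \(u=v=t=0\).

\emph{Step 2: making the expression positive definite.}
By \eqref{eq:square},
\[
  d_j=\rho_je_j+\tau_j\omega,\qquad
  \rho_j:=z_j+L_j,\qquad
  \tau_j:=\nu_j\rho_j+(L_j')^2-\lambda_j^2.
\]
Both \(\rho_j\) and \(\tau_j\) vanish at \(u=v=t=0\). Choose a number
\(\theta>0\) and a square matrix \(\widehat M\) with
\(M^\top M+\widehat M^\top\widehat M=\theta\,\Id\), and put
\(\widehat e:=\widehat Md\). Then
\(\sum_j(e_j^2+\widehat e_j^{\,2})=\theta\sum_jd_j^2\), so
\[
  \sum_{j=1}^n\bigl[e_j^2+\widehat e_j^{\,2}+\theta d_j^2
     -2\theta d_j(\rho_je_j+\tau_j\omega)\bigr]=0.
\]
Add \(R\) times this identity to \eqref{eq:indefinite}. We obtain
\(h_{uv}=\sum_{j=1}^nH_j\), where
\[
  H_j:=\frac\alpha n\omega^2+\beta_j\omega e_j+(R+\alpha_j)e_j^2
     +R\,\widehat e_j^{\,2}+R\theta d_j^2-2R\theta d_j(\rho_je_j+\tau_j\omega).
\]
This is a quadratic form in \((\omega,e_j,\widehat e_j,d_j)=\Delta G\), where
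\(G\) is a vector of four functions independent of \((u,v)\) whose first entry is
\(t^2\). Its matrix has the form
\[
  S_0(u,v)+t\,S_1(u,v)+z_j(t)\,S_2(u,v).
\]
For a sufficiently large constant \(R\), we have \(S_0(0,0)\succ0\) for every
\(j\).

\emph{Step 3: splitting \(H_j\).}
In the thirty-dimensional space \((\Smat^4)^3\), consider the convex cone
generated by the triples
\[
  (\xi\xi^\top,\ \pi_1\xi\xi^\top,\ \pi_2\xi\xi^\top),
  \qquad \xi\in\R^4,\quad \pi_1,\pi_2\in\R.
\]
It contains the open set of triples \((S_0,S_1,S_2)\) with \(S_0\succ0\). To see
this, write \(S_1\) and \(S_2\) as sums of terms \(\pm\xi\xi^\top\). Each term is
produced by a generator with arbitrarily small first component, and what remains
of \(S_0\) is positive definite.

The triple at \((u,v)=(0,0)\) is thus interior to the cone spanned by thirty
linearly independent points of this open set. By Carath\'eodory's theorem, each of
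these points is a sum of at most thirty generators. The triple remains interior
after a small perturbation of the vectors \(\xi\). We may therefore assume that
each of the at most \(900\) functions \(g:=\xi^\top G\) has \(g''(0)\ne0\).

By continuity, the same generators represent the triple for all \((u,v)\) near
zero. Thus \(H_j\) is a nonnegative combination of at most \(900\) terms
\(p\,(\Delta g)^2\), where \(p=1+\pi_1t+\pi_2z_j\) and \(p(0)=1\). Rescale each
\(g\) so that \(g''(0)=3\), and shrink \(J\). Summing over \(j\) proves
\eqref{eq:local}. Repeating terms if necessary makes \(r\) independent of \(t_0\).
\end{proof}

Where double zeros stay apart, no block is needed. We use Scheiderer's theorem
that every closed convex semialgebraic subset of \(\R^2\) is a linear image of a
set defined by finitely many \(2\times2\) linear matrix inequalities
\cite[Theorem~0.1]{SchPlane}.

\begin{lemma}\label{lem:soc}
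Let \(\mathcal H\) be a compact subset of a finite-dimensional space of analytic
semialgebraic functions on a compact interval. Suppose that every
\(f\in\mathcal H\) is nonnegative and satisfies \(f''>0\) at each of its zeros.
Then \(\mathcal H\) has a \(0\)-factorization.
\end{lemma}

\begin{proof}
By compactness, \(\max\{f(t),f''(t)\}\ge2\eps\) for some \(\eps>0\) and all
\(f,t\). Subdivide the interval so finely that, on each piece, every \(f\)
satisfies \(f\ge\eps\) throughout or \(f''\ge\eps\) throughout. It suffices to
treat one piece and each of these two compact subfamilies.

The first subfamily lies in a polytope whose vertices are positive functions.
These vertices give a factorization with scalars.

The second lies in a polytope whose vertices \(g_1,\dots,g_l\) have positive
second derivatives. Write \(f=\sum_ic_ig_i\) with \(c_i\ge0\), and let \(u\)
minimize \(f\) on the piece. Then
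\[
  f(t)=\bigl[f(u)+f'(u)(t-u)\bigr]+\sum_ic_i\bigl[g_i(t)-g_i(u)-g_i'(u)(t-u)\bigr].
\]
The first bracket is affine and nonnegative on the piece, so it is a nonnegative
combination of the distances to the two endpoints. The \(i\)th bracket in the sum
is the value at \((t,g_i(t))\) of a supporting affine function of the convex hull
of the graph of \(g_i\). Scheiderer's theorem and Lemma~\ref{lem:factor} give a
\(0\)-factorization of these functions.
\end{proof}

Using Lemma~\ref{lem:local} separately on each neighborhood would multiply \(r\)
by the size of a cover of \(I\). The next lemma replaces that factor by eight.

\begin{lemma}[Sharing blocks]\label{lem:glue}
The family \(\{h_{uv}\mid u,v\in I\}\) has an \(8r\)-factorization.
\end{lemma}

\begin{proof}
Choose \(\delta>0\) such that \(s(u,v,t)\ge\frac12s(u,v,u)\) whenever
\(|t-u|\le\delta\). Partition \(I\) into consecutive intervals \(I_i\) of length
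\(\eta\) with midpoints \(t_i\), and put
\(I_i^+:=\{t\in I\mid|t-t_i|\le\frac32\eta\}\). Take \(\eta\) so small that every
\(I_i^+\) lies in a neighborhood from Lemma~\ref{lem:local} and
\begin{equation}\label{eq:eta}
  6\eta\le\delta,\qquad 648\,\eta^4\max s\le\tfrac14\delta^4\min s.
\end{equation}
Write \(p_{ij},g_{ij},c_{ij}\) for the data of \eqref{eq:local} on \(I_i^+\), and
define
\[
  \vb_{ij}(t):=\Bigl(1,\ \frac{t-t_i}\eta,\
  \frac{g_{ij}(t)-g_{ij}(t_i)-g_{ij}'(t_i)(t-t_i)}{\eta^2}\Bigr)^{\!\top}.
\]
On the closure of \(I_i\), the last entry lies in \([0,\frac12]\). For each
residue class \(l\) modulo eight and each \(j\le r\), set
\[
  X_{lj}(t):=
  \begin{cases}
    p_{ij}(t)\,\vb_{ij}(t)\vb_{ij}(t)^\top&\text{if }t\in I_i\text{ and }i\equiv l,\\
    0&\text{otherwise.}
  \end{cases}
\]

Now fix \(u,v\), and call \(i\) \emph{critical} if \(u,v\in I_i^+\). Each residue
class contains at most one critical index. For critical \(i\), write
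\(\Delta g_{ij}=\eta^2\va_{ij}^\top\vb_{ij}\), where the last entry of
\(\va_{ij}\) is one. Put \(Z_{lj}:=\eta^4c_{ij}\va_{ij}\va_{ij}^\top\) for the
class \(l\) of \(i\), and put \(Z_{lj}:=0\) for classes without a critical index.
The function
\[
  H:=\sum_{l,j}Z_{lj}\bullet X_{lj}
\]
equals \(h_{uv}\) on every critical interval. It vanishes on the intervals whose
class has no critical index.

It remains to consider \(t\in I_{i'}\), where \(i'\ne i\) is congruent to a
critical index \(i\). Put \(\hat t:=t-t_{i'}+t_i\). The vectors
\(\vb_{i'j}(t)\) and \(\vb_{ij}(\hat t)\) differ only in the last entry, and by at
most \(\frac12\). Moreover,
\(|\Delta g_{ij}(\hat t)|\le2|\omega(\hat t)|\le8\eta^2\). Hence
\(|\va_{ij}^\top\vb_{i'j}(t)|\le9\). Dividing \eqref{eq:local} by \(\omega^2\) and
evaluating at \(u\) gives \(\sum_jc_{ij}\le2s(u,v,u)\). Therefore
\[
  0\le H(t)\le324\,\eta^4s(u,v,u).
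\]
On the other hand, \(|t-u|\ge6\eta\) and \(|t-v|\ge6\eta\). If
\(|t-u|\le\delta\), this gives \(h_{uv}(t)\ge648\,\eta^4s(u,v,u)\). If
\(|t-u|>\delta\), then \(|t-v|\ge\delta/2\), and the same bound follows from
\eqref{eq:eta}. In both cases,
\begin{equation}\label{eq:remainder}
  324\,\eta^4\min s\le h_{uv}-H\le h_{uv}\qquad\text{on }I_{i'}.
\end{equation}

Finally, fix an interval of the partition and let \((u,v)\) vary. A nonzero
remainder \(h_{uv}-H\) on this interval is of one of two kinds. Remainders of the
first kind satisfy \eqref{eq:remainder}. They form a bounded, uniformly positive
family in a finite-dimensional space. Remainders of the second kind equal
\(h_{uv}\), with at least one of \(u,v\) at distance at least \(\eta\) from the
interval. Such functions form a compact family, and their zeros on the closed
interval have multiplicity exactly two. Lemma~\ref{lem:soc} applies to the
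closures of both families. Extending the resulting maps by zero outside the
interval completes the factorization.
\end{proof}

\begin{proposition}\label{prop:upper}
If \(\varphi\) is admissible and satisfies \textup{(H1)} and \textup{(H2)}, then
\(\kappa(\Gset_\varphi)=O(N)\), using only the small cones \(\R_+\) and
\(\Smat_+^2\).
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:glue} for both choices of \(t_*\), and multiply the maps by
\(|t-t_*|\). This gives a \(16r\)-factorization of the nonnegative members of
\(V\). Thus \(q\ge0\) on \(\Gamma\) if and only if there are \(Z_j\succeq0\) with
\(q(\gamma(t))=\sum_jZ_j\bullet X_j(t)\) for all \(t\in I\). These equations define
a linear subspace in the variables \((q,Z)\).

A univariate quadratic is nonnegative on a segment if and only if it is a globally
nonnegative quadratic plus a nonnegative multiple of the product of the distances
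to the endpoints. So the two sides need only the cones \(\Smat_+^2\) and \(\R_+\).
Free variables are differences of nonnegative ones. By
Lemma~\ref{lem:decomposition}, we can write
\(\Ncone(\Gset_\varphi)=\pi(\mathcal L\cap\mathcal K)\), where \(\pi\) and
\(\mathcal L\) are linear and \(\mathcal K\) is a product of semidefinite cones of
order at most three. At most \(48r+1\) factors have order three.

Passing to a face, we may assume that \(\mathcal L\) meets the interior of
\(\mathcal K\). Then
\[
  \Ncone(\Gset_\varphi)^*=\{Y\mid\pi^*Y\in\mathcal K+\mathcal L^\perp\},
\]
and \eqref{eq:duality} gives the required formulation.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:remove} and
Propositions~\ref{prop:any-order} and~\ref{prop:lower}. It gives the lower bound
in (ii). By Proposition~\ref{prop:upper}, it remains to find a finite set \(E\)
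outside which (H1) and (H2) hold with \(N=3\mu(\Sigma)\). Let \(F\) be the
irreducible equation of \(\Sigma\). We first put in \(E\) the finitely many points
of \(\Sigma\) where \(\partial_2F=0\).

Take a system of cost \(\mu(\Sigma)\) that computes a branch of \(\Sigma\). By
regularity, the complex Zariski closure \(\widetilde\Sigma\) of its solution arc is
an irreducible curve, and all but finitely many of its points are regular
solutions. Near each regular point, the implicit function theorem shows that
\(\widetilde\Sigma\) is the graph of a holomorphic function of \(t\). The affine
map giving \((x_1,x_2)\) sends the regular points onto a cofinite subset of
\(\Sigma\). Add the omitted points to \(E\).

If \(\gamma(t_0)\notin E\), the system therefore has a holomorphic solution near
\(t_0\) that is regular and lies over \(\gamma(t_0)\). Its \(x_2\)-value is
\(\varphi(t)\), since \(\partial_2F\ne0\) there. Restrict to real \(t\), and split
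\(\vw\) and the equations into real and imaginary parts. Regularity is preserved,
and each complex square needs three real squares. This proves (H2).

Since \(\Sigma\) has degree at least three, the functions
\(1,x_1,x_1^2,x_2,x_1x_2,x_2^2\) are linearly independent on every branch. For
\(i=1,\dots,6\), the Wronskian of the first \(i\) of them with respect to \(x_1\)
is thus a nonzero rational function on \(\Sigma\). Add the zeros of these six
functions to \(E\). If all initial Wronskians of six smooth functions are nowhere
zero on an interval, then every nontrivial linear combination has at most five
zeros there, with multiplicity \cite[Chapter~XI, Theorem~1.1]{KS}. This proves
(H1).
\end{proof}

\section{Block counts for particular truncations}\label{sec:families}

We first vary the exponent in the product constraint. For \(p>0\), let
\[
  \Gset_p:=\{(x_1,x_2)\mid x_1\ge\tfrac12,\ x_2\ge2^{-p},\ x_1^px_2\le1\}.
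\]
This is \eqref{eq:G} with \(\varphi(t)=t^{-p}\) on \([\frac12,2]\), and
\(\Gset_1=\Gset\).

\begin{corollary}\label{cor:power}
Let \(p=a/b\) with coprime positive integers \(a,b\). Then
\[
  \kappa(\Gset_p)=\Theta(\log(a+b)),\qquad
  \kappa(\Gset_p)\ge\frac{\log_2(a+b)-3}{21},
\]
and \(\kappa(\Gset_p)=1\) if and only if \(p=1\). In every formulation of
\(\cC(\Gset_p)\), the blocks have total dimension \(\Omega(\log(a+b))\). For
irrational \(p>0\), the set \(\cC(\Gset_p)\) has no formulation.
\end{corollary}

\begin{proof}
For \(p=a/b\), the curve \(\Sigma\) is \(x_1^ax_2^b=1\), of degree \(a+b\). We use
the B\'ezout argument behind Strassen's degree bound \cite{BCS}. Introducing a
variable for each square turns a system of cost \(N\) into \(N\) quadratic
equations and some linear ones. A regular solution arc then lies on a
one-dimensional component of degree at most \(2^N\), which maps affinely onto a
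dense subset of \(\Sigma\). Hence \(\mu(\Sigma)\ge\log_2(a+b)\). The lower bounds
now follow from Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:any-order}.

For \(p=1\), the upper bound is \cite[Theorem~3.2]{ZOY}. For \(p\ne1\), the
exponents \(0,1,2,-p,1-p,-2p\) are distinct, so Descartes' rule of signs gives
(H1). The equations \(w^b=t\) and \(x_2w^a=1\) can be written by repeated squaring
at cost \(O(\log(a+b))\). Their solution with \(w>0\) is regular for every
\(t>0\). This gives (H2), and Proposition~\ref{prop:upper} applies.

For irrational \(p\), the exponents \(i-pj\) with integers \(i,j\ge0\) are
distinct. Hence \(t^{-p}\) is not algebraic, and
Proposition~\ref{prop:any-order} excludes every formulation.
\end{proof}

Next we perturb the hyperbola. Here the growth is linear in the degree.

\begin{corollary}\label{cor:generic}
Let \(d\ge3\) and \(l\ge0\). Every \(C^l\)-neighborhood of \(1/t\) on
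\([\frac12,2]\) contains an admissible algebraic function \(\varphi\) whose curve
has degree \(d\) and for which
\[
  \kappa(\Gset_\varphi)=\Theta(d).
\]
In every formulation of \(\cC(\Gset_\varphi)\), the blocks have total dimension at
least \(\sqrt2\,d-6\).
\end{corollary}

\begin{proof}
Start with \(\varphi_\eps(t)=1/t+\eps t^2\), whose equation is
\(x_1x_2-1-\eps x_1^3=0\). For \(\eps\ne0\), the restrictions of quadratics to its
graph have the basis
\[
  1,\quad t,\quad t^2,\quad t^3,\quad t^{-1},\quad t^{-2}+\eps^2t^4.
\]
Wronskians of distinct powers do not vanish for \(t>0\). So for small \(\eps\), no
initial Wronskian of this basis vanishes on \([\frac12,2]\), and
\(\varphi_\eps\) is admissible. Fix such an \(\eps\), together with six quadratics
that restrict to this basis.

Perturb the equation slightly to a polynomial \(F\) of degree \(d\) with
algebraically independent coefficients. Such an \(F\) is irreducible. The implicit
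function theorem gives an admissible branch \(\varphi\), as close to
\(\varphi_\eps\) as desired in any fixed number of derivatives. The Wronskians
remain nonzero, so (H1) holds.

Write \(F=\sum_{i=0}^dx_1^iF_i(x_2)\). The powers of \(x_1\) and \(x_2\) need
fewer than \(2d\) products, and the sum needs at most \(d\) more. Since
\(\partial_2F\ne0\) on \(\Gamma\), condition (H2) holds with \(N=6d\).
Proposition~\ref{prop:upper} gives \(\kappa(\Gset_\varphi)=O(d)\).

The ratios of the coefficients of \(F\) have transcendence degree \(d(d+3)/2\).
Proposition~\ref{prop:any-order} gives \((\sigma+6)^2\ge2d(d+3)\) for every
formulation. Taking \(\sigma=6\kappa(\Gset_\varphi)\) and recalling that
\(\kappa(\Gset_\varphi)\ge1\) completes the proof.
\end{proof}

Intermediate growth also occurs. Let \(\varphi\) be a polynomial of degree
\(d\ge3\) with algebraically independent coefficients. Suppose that it is
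admissible on \(I\) and that \(\Gamma\) avoids the set \(E\) of
Theorem~\ref{thm:main}. The Paterson--Stockmeyer scheme \cite{PS} evaluates
\(\varphi\) with \(O(\sqrt d)\) products, while
Proposition~\ref{prop:any-order} gives
\((6\kappa(\Gset_\varphi)+6)^2\ge4(d+1)\). Hence
\(\kappa(\Gset_\varphi)=\Theta(\sqrt d)\). Curves of the same degree \(d\) can
therefore require on the order of \(\log d\), \(\sqrt d\) or \(d\) blocks.

\section{Conclusion}\label{sec:conclusion}

We counted the \(3\times3\) blocks needed for the quadratic convexification of a
truncated square when cones of dimension at most three are free. A single block,
as in \cite{ZOY}, is possible only when the truncating arc is a conic. For
admissible arcs that avoid a finite subset of a curve of higher degree, the
optimal count agrees up to absolute factors with the number of squarings needed to
describe the curve. This gives logarithmic growth for the constraints
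\(x_1^ax_2^b\le1\) and linear growth for suitable small perturbations of the
hyperbola.

Our constants are far from optimized. We have not determined whether the upper
bound extends to arcs through the exceptional points, or how many
second-order-cone constraints must accompany an optimal number of blocks.

\end{document}
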